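# The Memory Cost of Stratifying After Sampling for Shapley-like Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratified estimators of Shapley-like values gain accuracy by storing large tables. We prove that this cost is unavoidable when independent samples are read as a stream, and we determine the trade-off for long streams.

Consider games in which a model with $d$ parameters explains a part at most $B$ of the second moment of the samples and leaves a residual at most $W\le B$. We treat the Shapley value of one of $n$ players with size strata ($d=n$), and of all players with an additive model in each size stratum ($d\approx n^2$). Every estimator that makes $\ell$ passes over $m$ samples with $s=\Omega(\log n)$ bits has worst-case mean squared error per player
$$\Omega\Big(\frac1m\min\Big\{B,\;W\Big(1+\frac d{\ell s}\Big)\Big\}\Big).$$
This holds for biased estimators and for any fixed distribution of coalition sizes, provided $d\le m\le e^{cn}$ and $B/W\le e^{cn}$. A simple estimator matches the bound up to a logarithmic factor when $m=\tilde\Omega(d+d^2/(\ell s))$ and the memory can hold a few copies of the output. An estimator that may choose the stratum of each sample reaches error $O(W/m)$ with only that minimal memory.

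We also prove a weaker trade-off for general regression adjustments with constant leverage. It shows that, when $B/W$ is large, attaining the adjusted variance in one pass takes $\Omega(d)$ bits, even for a scalar target.

**Additional Key Words and Phrases:** Shapley-like value; post-stratification; streaming lower bound

## 1 Introduction

The Shapley value [2] and its relatives, including the Beta Shapley and Banzhaf values, are standard tools for valuing data [3, 4, 5]. Each is an average over exponentially many coalitions, so it is estimated by sampling. One utility evaluation may require training a model, which makes the variance per sample the main measure of an estimator.

Stratifying by coalition size lowers that variance, but existing methods pay for it in memory. Pang, Zhang, Song, Liu and Ren [1] organize their framework ASSS around this tension. Unstratified sampling stores $O(n)$ numbers, their variant that stratifies after sampling stores $O(n^2)$, and their variant that stratifies before sampling stores $O(Ln)$ for $L$ strata. Li, Yu and Low [9] pursue lower error within linear space. Neither work says how much memory a given variance requires.

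*How much variance can an estimator with limited memory remove from independent samples?* The target may be a single number, and a running mean already estimates it at rate $1/m$ with logarithmic memory. The table of stratum means is only an intermediate object, so one might hope to replace it by a small sketch.

**Example 1.1.** Take $K$ equally likely strata. About half have mean $1$, the others have mean $-1$, and each has variance $0.01$. The running mean of $m$ samples has variance about $1/m$. On a long stream, a table of $K$ means gives about $0.01/m$.

With room for only $K/10$ means, we can treat one tenth of the strata at a time and discard the other samples. This gives about $0.1/m$. With room for $K/100$ means, the same method is no better than the running mean.

Discarding most of the samples looks wasteful. We show that, in the worst case and up to logarithmic factors, nothing beats the better of this method and the running mean.

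**Table 1.** One-pass estimation of the Shapley value, under the conditions of Corollary 5.2. Tildes hide logarithmic factors.

| method | bits, one player | bits, all players | $m\times$ error per player |
|---|---|---|---|
| unstratified | $\tilde O(1)$ | $\tilde O(n)$ | $O(B)$ |
| after sampling, best possible with this memory | $\tilde\Theta(L)$ | $\tilde\Theta(Ln)$ | $\tilde\Theta(\min\{B,Wn/L\})$ |
| after sampling, full table | $\tilde O(n)$ | $\tilde O(n^2)$ | $O(W)$ |
| before sampling | $\tilde O(1)$ | $\tilde O(n)$ | $O(W)$ |

Our contributions are the following.

- We prove a **memory lower bound for variance reduction** (Theorem 5.1). It covers biased, nonlinear and multi-pass estimators that read independent samples. For ordinary post-stratification with noisy responses, it holds however long the stream is.
- We obtain a **trade-off that is tight up to a logarithmic factor** for the Shapley value and for Beta Shapley values with parameters at least 1, on sufficiently long streams (Corollary 5.2).
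- We **separate stratifying after sampling from stratifying before it**. When $B/W$ is large, one-pass error $O(W/m)$ takes $\Omega(n)$ bits for one player and $\Omega(n^2)$ bits for all players. Choosing the strata in advance reduces these to $\tilde O(1)$ and $\tilde O(n)$.

Section 2 reviews related work and Section 3 sets up the model. Section 4 gives the estimators, Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

**Computation.** Maleki et al. [6] stratify marginal contributions by size. Later estimators share each sample among players and keep a table indexed by player and size [1, 7, 8], a form of post-stratification [12]. Regression adjustment [11] subtracts a fitted surrogate game. Liu et al. [10] show that these constructions have a common first-order error, governed by the residual of a working model. Adalina [9] provably reduces error in linear space. These works give upper bounds and error expansions, whereas we bound all estimators with a given memory from below.

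**Memory lower bounds.** Memory–sample trade-offs are known for sparse regression [13], parity learning [14], high-precision regression [15] and high-dimensional mean estimation [16]. In those problems the target itself has high dimension. Here the hardness comes from a nuisance parameter.

The closest lower bound we know concerns the entropy of a distribution on $k$ symbols [17]. It contains a term of order $k/(s\varepsilon^2)$, where $s$ measures memory, and is proved with pairs of priors that agree on the law of one sample. Our target is the expectation of a known function of one sample, so two such priors give it the same mean. The bound must also leave room for the running mean.

**Techniques.** We use the van Trees inequality [18], as Barnes, Han and Özgür [19] do under communication constraints. The rectangle property, and conditioning on a variable that makes inputs independent, are standard in information complexity [20]. Lemma 5.4 is a matrix-valued, infinitesimal form of the bound of Hadar et al. on estimating correlations [21]. Its proof uses conditional covariances, as in Vidick's treatment of Gap-Hamming distance [22].

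The new step reduces variance reduction to that lemma by hiding part of the stream in a larger pool, a variant of the ghost sample [23]. Our upper bounds combine sample splitting with the randomized Kaczmarz method [24].

## 3 Preliminaries

### 3.1 Shapley-like Values

Let $\mathcal N=\{1,\dots,n\}$ and $v:2^{\mathcal N}\to\mathbb R$. For positive $p_1,\dots,p_n$ with sum 1, the Shapley-like value of player $i$ is
$$\phi_i=\sum_{k=1}^np_k\,\mathbb E\big[v(S\cup\{i\})-v(S)\ \big|\ S\subseteq\mathcal N\setminus\{i\},\ |S|=k-1\big],$$
where $S$ is uniform. The Shapley value has $p_k=1/n$. The Banzhaf value has $p_k=\binom{n-1}{k-1}2^{1-n}$. A Beta Shapley value with fixed parameters at least 1 has $p_k=O(1/n)$ for all $k$, and $p_k=\Omega(1/n)$ for $n/4\le k\le3n/4$.

Norms are Euclidean. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except that they may depend on the Beta parameters.

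### 3.2 Stratified Problems

**Definition 3.1.** A *stratified problem* has $K_0$ disjoint finite strata. Stratum $k$ has a weight $w_k>0$, with $\sum_kw_k=1$, and a probability law with expectation $\mathbb E_k$. There are known features $\psi(x)\in\mathbb R^r$, matrices $M_k\in\mathbb R^{r\times r}$ and a number $D>0$ such that, on stratum $k$,
$$\mathbb E_k[\psi\psi^\top]=I,\qquad\|\psi(x)\|^2=r,\qquad\|M_k\psi(x)\|^2=D.$$
The middle condition is constant leverage. Each point $x$ has a response $y$, which is either *deterministic* or drawn afresh from a law depending on $x$ (*noisy*). Put
$$\beta_k=\mathbb E_k[y\psi],\qquad W_k=\mathbb E_k\big(y-\langle\psi,\beta_k\rangle\big)^2,\qquad\theta=\sum_kw_kM_k\beta_k .$$
The target is $\theta$, and the *error* of an estimate is $\mathbb E\|\hat\theta-\theta\|^2$. For $0<W\le B$, the class $\mathcal G(B,W)$ consists of the responses with
$$\sum_kw_k\|\beta_k\|^2\le B,\qquad\sum_kw_kW_k\le W.$$

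Note that $\|M_k\|_F^2=D$, so $\|\theta\|^2\le DB$ on this class. Games give three instances with deterministic responses.

**Problem I (one player).** Stratum $k$ is uniform on the subsets of $\mathcal N\setminus\{i\}$ of size $k-1$, and $y=v(S\cup\{i\})-v(S)$. Take $w_k=p_k$ and $r=\psi=M_k=D=1$. Then $\theta=\phi_i$, and $\sum_kw_kW_k$ is the usual within-stratum variance. Every deterministic response arises from a game.

**Problem II (all players).** Stratum $k\in\{1,\dots,n-1\}$ is uniform on coalitions of size $k$, and $y=v(S)$. Take $r=n$ and
$$\psi(S)=\sqrt{\frac{n(n-1)}{k(n-k)}}\Big(\mathbf 1_S-\frac kn\mathbf 1\Big)+\frac{\mathbf 1}{\sqrt n}.$$
Thus $\beta_k$ describes the best additive fit to $v$ at size $k$. Together, the $\beta_k$ carry the same information as the table of means $\mathbb E_k[v(S)\mid i\in S]$.

Let $a(S)_i=np_k/k$ for $i\in S$, and $a(S)_i=-np_{k+1}/(n-k)$ otherwise. Collecting the coefficient of each utility gives
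$$\phi=\big(p_nv(\mathcal N)-p_1v(\varnothing)\big)\mathbf 1+\sum_k\mathbb E_k[v(S)a(S)].$$
The norm $a_k=\|a(S)\|$ depends only on $k$. Set $\sqrt D=\sum_ka_k$ and $w_k=a_k/\sqrt D$, and define the linear map $M_k$ by $M_k\psi(S)=a(S)/w_k$. Then $\theta$ is the sum above, and we treat $v(\varnothing)$ and $v(\mathcal N)$ as known. For the Shapley value, $n\le D\le\pi^2n$ and every $w_k\ge2/(\pi n)$.

**Problem III (interactions).** There is one stratum, uniform on all coalitions, and $y=v(S)$. The features are the products of at most $\nu\ge1$ of the signs $2\cdot\mathbf 1[i\in S]-1$. The matrix $M_1$ keeps and doubles the $n$ coordinates of degree one. Then $\theta$ is the Banzhaf value, padded with zeros, with $D=4n$ and $r=\sum_{j\le\nu}\binom nj$.

### 3.3 The Monte Carlo Method with Limited Memory

A *stream* consists of $m$ independent samples $(x_t,y_t)$. Each picks stratum $k$ with a fixed probability $q_k$ and then draws a point from that stratum.

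**Definition 3.2.** An *$(\ell,s)$-estimator* reads the stream $\ell$ times in the same order and keeps $s$ bits between samples. Each update may depend arbitrarily, and measurably, on the state, the current sample, its position, the pass number and a random seed. The output depends on the final state and the seed. The seed is independent of the stream and does not count as memory.

For $q=w$, the unstratified estimator $\frac1m\sum_ty_tM_{k_t}\psi(x_t)$, where $k_t$ is the stratum of $x_t$, stores $r$ numbers. It is unbiased and has error at most $D(B+W)/m$.

## 4 Stratified Sampling with Limited Memory

Algorithm 1 keeps $L$ strata in memory and rotates through them. It fits each stratum on one part of the stream and corrects the fit on another, so an empty stratum causes no bias.

**Algorithm 1: Rotating strata.**

1. Set $T=\lceil K_0/(\ell L)\rceil$, $h=\lfloor m/(2T)\rfloor$ and $\hat\theta=0$. Take $T$ consecutive segments of $2h$ samples.
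2. Assign each stratum to one pair (pass, segment), with at most $L$ strata per pair.
3. For each pair in turn, with assigned set $\mathcal L$:
   - Set $\hat\beta_k=0$ for $k\in\mathcal L$.
   - For each sample in the first half whose stratum $k$ is in $\mathcal L$, add $\frac1r(y-\langle\psi,\hat\beta_k\rangle)\psi$ to $\hat\beta_k$.
   - Add $\sum_{k\in\mathcal L}w_kM_k\hat\beta_k$ to $\hat\theta$.
   - For each sample in the second half whose stratum $k$ is in $\mathcal L$, add $\frac1h(y-\langle\psi,\hat\beta_k\rangle)M_k\psi$ to $\hat\theta$.
4. Return $\hat\theta$.

Write $w_{\min}=\min_kw_k$, and put
$$m_0=\frac{4r}{w_{\min}}\ln\frac{eB}W,\qquad\Lambda=\log_2\frac{2mrK_0B}W.$$

**Theorem 4.1.** *Let $q=w$ and $m\ge Tm_0$. Algorithm 1 stores $(L+1)r$ numbers, is unbiased, and has error at most $12TDW/m$ on $\mathcal G(B,W)$.*

If the strata are chosen before sampling, no sample has to be discarded.

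**Theorem 4.2.** *Let $m\ge m_0$. If the estimator may prescribe the stratum of each sample, there is an unbiased one-pass estimator that stores $2r$ numbers and has error at most $12DW/m$ on $\mathcal G(B,W)$.*

Unbiasedness here refers to exact arithmetic. Both estimators, and the unstratified one, keep their error bounds up to a constant factor with $O(\Lambda)$ bits per number.

**Limitations.** Algorithm 1 uses about a $1/T$ fraction of the stream. Once $T$ exceeds $B/W$, its guarantee is worse than that of the unstratified estimator. The next section shows that this loss is inherent.

## 5 The Cost of Stratifying After Sampling

### 5.1 The Lower Bound

**Theorem 5.1.** *Suppose that $K$ of the strata satisfy $\alpha/K\le w_k\le1/K$ and $q_k\le1/K$, for some $\alpha>0$. Put $d=Kr$, and let $m\ge d$ and $s\ge\log_2(2d)$. Every $(\ell,s)$-estimator has error at least*
$$c\,\alpha^4\,\frac Dm\,\min\{B,\ W(1+\rho)\}$$
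*on some noisy response in $\mathcal G(B,W)$, where*

- *(a) $\rho=\sqrt{d/(\ell s)}$ for every stratified problem;*
- *(b) $\rho=d/(\ell s)$ if $r=1$;*
- *(c) $\rho=d/(\ell s)$ in Problem II, if the $K$ sizes lie in $[n/4,3n/4]$ and $B/W\le e^{cn}$.*

*The response can be taken deterministic if each of the $K$ strata is uniform on at least $C\alpha^{-4}m^3B/W$ points.*

Part (b) with $K$ equal weights is the setting of Example 1.1. The noisy statement has no upper limit on $m$, so the loss does not disappear on long streams.

### 5.2 Consequences for Shapley-like Values

**Corollary 5.2.** *Consider Problem I ($r=1$) or Problem II ($r=n$) for the Shapley value, or for a Beta Shapley value with fixed parameters at least 1. Let $n$ be sufficiently large.*

*(i) Suppose $nr\le m\le e^{cn}$, $B/W\le e^{cn}$ and $s\ge\log_2(2nr)$. For every $q$, every $(\ell,s)$-estimator has error at least*
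$$c\,\frac rm\min\Big\{B,\ W\Big(1+\frac{nr}{\ell s}\Big)\Big\}$$
*on some game in $\mathcal G(B,W)$.*

*(ii) Suppose $q=w$, $s\ge Cr\Lambda$ and $m\ge Cm_0\big(1+nr\Lambda/(\ell s)\big)$. Some $(\ell,s)$-estimator has error at most*
$$C\,\frac rm\min\Big\{B,\ W\Big(1+\frac{nr\Lambda}{\ell s}\Big)\Big\}$$
*on every game in $\mathcal G(B,W)$. For the Shapley value, $m_0=O(nr\ln(eB/W))$.*

Up to logarithmic factors, there are three regimes:

- If $\ell s\le nrW/B$, the unstratified estimator is optimal.
- If $nrW/B\le\ell s\le nr$, the optimal error is inversely proportional to $\ell s$.
- If $\ell s\ge nr$, the full variance reduction is available.

In particular, for $B/W=n$, a one-pass estimator of all $n$ values that stores $O(n)$ numbers of $O(\Lambda)$ bits gains at most a factor $O(\Lambda)$ over unstratified sampling in the worst case. With $O(n^2)$ numbers, a factor of order $n$ is available.

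Richer surrogate models cost correspondingly more.

**Corollary 5.3.** *In Problem III, let $n$ be sufficiently large, $r\le m\le e^{cn}$, $B/W\le e^{cn}$ and $s\ge\log_2(2r)$. Every $(\ell,s)$-estimator has error at least*
$$c\,\frac nm\min\Big\{B,\ W\Big(1+\sqrt{\frac r{\ell s}}\Big)\Big\}$$
*on some game in $\mathcal G(B,W)$. If $m\ge m_0$, one pass and $O(r\Lambda)$ bits give error $O(nW/m)$.*

Thus, for fixed $\nu$ and large $B/W$, removing the variance due to interactions of order up to $\nu$ in one pass takes $\tilde\Theta(n^\nu)$ bits. The output has only $n$ entries.

**Scope.** These are worst-case bounds. If adjacent sizes behave alike, merging them as in [1] can do better. In Problem II the benchmark $W$ is the residual of the additive fits, so we do not claim that the weaker variance guarantee of [1] needs quadratic memory. An estimator that knows the sampled coalitions in advance falls outside Definition 3.2.

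### 5.3 Theoretical Analysis

Imagine an observer who knows the true coefficients $\beta_k$ and watches the estimator's memory. If the estimator is accurate, the observer can infer a substantial part of the total noise in the stream. We cut the stream into blocks and show that the explained variance adds over blocks.

Each block is too short to determine the coefficients. We can therefore embed it in a larger pool whose noise is still largely hidden when the whole pool is revealed. Given the pool, the block's total noise is essentially a bilinear form. One argument records which samples were selected, and the other is the vector of coefficients. The next lemma limits what a short exchange reveals about such a form.

**Lemma 5.4.** *Let $g,g'$ be independent standard Gaussian vectors. Let $\Pi$ be a discrete variable given which they remain independent. Put $Y_i=g^\top G_ig'$, where $\sum_iG_iG_i^\top\preceq DI$ and $\sum_iG_i^\top G_i\preceq DI$. Then*
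$$\mathbb E\big\|\mathbb E[Y\mid\Pi,g']\big\|^2\le2D\,H(\Pi),$$
*where $H$ is entropy in nats.*

For $r=1$, the unselected samples lie exactly in strata that the block leaves empty. Empty strata, identified in [1] as a source of bias, therefore also force the memory cost, even when the whole stream fills every stratum many times.

## 6 Conclusions

In the problems studied here, removing variance from a stream of independent samples requires memory proportional to the dimension of the model that explains it. With less memory, rotating through the strata or abandoning stratification is optimal for the Shapley value on long streams, up to a logarithmic factor. Stratifying before sampling avoids the cost.

Two questions remain open. Our bounds need not match for streams shorter than about $d^2/(\ell s)$. We also do not know whether the square root in Theorem 5.1(a) can be removed for all features.

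## Appendix

### A Proofs of Theorems 4.1 and 4.2

Let $\delta_k=\hat\beta_k-\beta_k$. A fitting step replaces $\delta_k$ by
$$\big(I-\psi\psi^\top/r\big)\delta_k+\big(y-\langle\psi,\beta_k\rangle\big)\psi/r .$$
The two terms are orthogonal, so the new squared norm has conditional mean $(1-1/r)\|\delta_k\|^2+W_k/r$. A sample falls in stratum $k$ with probability $w_k$. Since $h\ge m/(4T)\ge m_0/4$, after the first half of a segment we have
$$\mathbb E\|\delta_k\|^2\le(1-w_k/r)^h\|\beta_k\|^2+W_k\le\frac WB\|\beta_k\|^2+W_k.\tag{1}$$

Fix a segment, and let $\mathcal L'$ contain the strata assigned to it over all passes. Given the first half, the segment's contribution is a constant plus an average of $h$ independent terms. Its mean is $\sum_{k\in\mathcal L'}w_kM_k\beta_k$. Its variance is at most $\frac Dh\sum_{k\in\mathcal L'}w_k(W_k+\|\delta_k\|^2)$.

Segments are independent. By (1), the estimator is unbiased with error at most $3DW/h\le12TDW/m$.

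For Theorem 4.2, treat the strata one after another. In stratum $k$, use $h_k=\lceil mw_k/4\rceil$ samples for fitting and $h_k$ for correction, with correction weight $w_k/h_k$. Since $mw_k\ge4$, we have $2h_k\le mw_k$, so at most $m$ samples are used. The final bound in (1) still holds. The error is at most $\sum_kw_k^2D(W_k+\mathbb E\|\delta_k\|^2)/h_k\le12DW/m$.

*Finite precision.* Output $0$ if some $|y_t|$ exceeds $\sqrt B\,mB/W$. Since $\sum_t\mathbb Ey_t^2\le2mB$, this happens with probability at most $2W^2/(mB^2)$. It adds at most $2DW/m$ to the error.

Otherwise, measure $\hat\beta_k$ in units of $\sqrt W$ and $\hat\theta$ in units of $\sqrt{DW}$. The linear part of each fitting step is an orthogonal projection. Hence the stored numbers, and the total amplification of rounding errors, are bounded by a polynomial in $m,r,K_0,B/W$. With $O(\Lambda)$ bits per number, the output changes by at most $\sqrt{DW/m}$. The same argument covers the unstratified estimator. ∎

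### B Proof of Lemma 5.4

Assume $H(\Pi)<\infty$. Let $\Sigma,\Sigma'$ be the covariances of $g,g'$ given $\Pi$. They are positive definite because the conditional laws have densities. We have $\mathbb E\|Y\|^2=\sum_i\|G_i\|_F^2$. By conditional independence,
$$\mathbb E\big\|Y-\mathbb E[Y\mid\Pi,g']\big\|^2=\mathbb E\sum_ig'^\top G_i^\top\Sigma G_ig'\ge\mathbb E\sum_i\operatorname{tr}(G_i^\top\Sigma G_i\Sigma').$$

Let $(\lambda_j,e_j)$ and $(\lambda'_l,e'_l)$ be orthonormal eigensystems of $\Sigma$ and $\Sigma'$, and put $\omega_{jl}=\sum_i(e_j^\top G_ie'_l)^2$. By Pythagoras and $1-x\le-\ln x$,
$$\mathbb E\big\|\mathbb E[Y\mid\Pi,g']\big\|^2\le\mathbb E\sum_{j,l}\omega_{jl}(1-\lambda_j\lambda'_l)\le-\mathbb E\operatorname{tr}(Q\ln\Sigma)-\mathbb E\operatorname{tr}(Q'\ln\Sigma'),$$
where $Q=\sum_iG_iG_i^\top$ and $Q'=\sum_iG_i^\top G_i$.

Put $\bar g=\mathbb E[g\mid\Pi]$ and $\Delta=\Sigma-I-\ln\Sigma+\bar g\bar g^\top\succeq0$. Since $\mathbb E[\Sigma+\bar g\bar g^\top]=I$,
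$$-\mathbb E\operatorname{tr}(Q\ln\Sigma)=\mathbb E\operatorname{tr}(Q\Delta)\le D\,\mathbb E\operatorname{tr}\Delta .$$
Now $\frac12\operatorname{tr}\Delta$ is the relative entropy of $N(\bar g,\Sigma)$ with respect to $N(0,I)$. A Gaussian maximizes entropy for its covariance, so this is at most the relative entropy of the conditional law of $g$. Therefore $\mathbb E\operatorname{tr}\Delta\le2\,\mathrm I(g;\Pi)$, where $\mathrm I$ is mutual information.

The same holds for $g'$. Independence of $g$ and $g'$ gives $\mathrm I(g;\Pi)+\mathrm I(g';\Pi)\le \mathrm I(g,g';\Pi)\le H(\Pi)$. ∎

### C Proof of Theorem 5.1

**Step 1: the hard instance.** Set the response to zero outside the $K$ chosen strata. We may assume that the stream picks each chosen stratum with probability $1/K$.

To see this, start from such a stream. Keep a sample of stratum $k$ with probability $Kq_k$. Otherwise replace it by a draw from the remaining strata, in proportion to $q$, with response zero. The result has law $q$. The coins and replacements are part of the seed, so no memory is needed.

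Put $\tau^2=B/(32r)$ and $\sigma^2=W/2$. Draw $\beta=(\beta_k)\sim N(0,\tau^2I_d)$ and let
$$y_t=\langle\psi(x_t),\beta_{k_t}\rangle+\sigma\zeta_t,\tag{2}$$
with independent standard Gaussian $\zeta_t$. The target is $A\beta$, where $A=[w_kM_k]_k$ satisfies
$$\alpha^2D\le K\|A\|_F^2\le D.$$
Define $z_t=Kw_{k_t}M_{k_t}\psi(x_t)$, so that $\|z_t\|^2\le D$, and put $U=\sum_{t\le m}z_t\zeta_t$.

Let $R^2=2d\tau^2$. If $\|\beta\|\le2R$, then $\sum_kw_k\|\beta_k\|^2\le B/4$, so the response lies in $\mathcal G(B,W)$. It suffices to bound from below
$$\mathcal R_0=\mathbb E\big[\|\hat\theta-A\beta\|^2\,\mathbf 1\{\|\beta\|\le2R\}\big].$$
We do so for each value of the seed, so the estimator is deterministic in Steps 2–6.

**Step 2: an accurate estimator reveals the noise.** Let $\Pi$ be any variable that determines the final state, and put $\mathcal I=\mathbb E\|\mathbb E[U\mid\Pi,\beta]\|^2$. We claim that
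$$\mathcal R_0\ge\frac{\alpha^4D^2}{8\,(2\mathcal I/W+128\,dD/B)}.\tag{3}$$

Let $\chi(\beta)=\min\{1,(2-\|\beta\|/R)_+\}$. By Markov's inequality, $\mathbb E\chi\ge1/2$. The output takes finitely many values, so $F(\beta)=\mathbb E[\hat\theta\mid\beta]$ is smooth. Differentiating the Gaussian likelihood gives
$$\operatorname{div}(KA^\top F)=\mathbb E[\langle\hat\theta,U\rangle\mid\beta]/\sigma .$$

Apply Gaussian integration by parts to the compactly supported Lipschitz field $\chi KA^\top(F-A\beta)$. Using $\mathbb E[U\mid\beta]=0$, we obtain
$$K\|A\|_F^2\,\mathbb E\chi=\mathbb E\Big\langle\hat\theta-A\beta,\ \frac{\chi U}\sigma+KA\nabla\chi-\frac{\chi KA\beta}{\tau^2}\Big\rangle .$$
Here $U$ may be replaced by $\mathbb E[U\mid\Pi,\beta]$. The second argument vanishes when $\|\beta\|>2R$. Each of its last two terms has $L^2$ norm at most $\sqrt{KD}/\tau$. Cauchy–Schwarz gives
$$\alpha^2D/2\le\sqrt{\mathcal R_0}\,\big(\sqrt{\mathcal I}/\sigma+2\sqrt{KD}/\tau\big),$$
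which implies (3).

**Step 3: the explained noise adds over blocks.** Fix $0<b\le d$. Extend the stream to an infinite one, and let the estimator ignore positions after $m$. Cut it into blocks with independent $\mathrm{Poisson}(b)$ lengths. Given $\beta$, the blocks are independent and identically distributed.

Let $t_j$ be the number of samples before block $j$, and let $J$ be the number of blocks with $t_j<m$. View the samples as arrivals of a unit-rate Poisson process and the blocks as time intervals of length $b$. The $m$-th arrival has mean time $m$, so
$$\mathbb EJ\le m/b+1\le2m/b.$$

Let $\Pi_j$ record $t_j$, the length of block $j$, and the states on entering and leaving that block in each pass. Take $\Pi=(\Pi_1,\dots,\Pi_J)$.

For a value $\pi_j$, let $E(\pi_j)$ be the set of blocks of the recorded length that, at the recorded position, take each entering state to the corresponding leaving state. Induction along the computation shows that, for each attainable $\pi$,
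$$\{\Pi=\pi\}=\bigcap_j\{\text{block }j\in E(\pi_j)\}.$$
Hence the blocks remain independent given $(\Pi,\beta)$, and the conditional law of block $j\le J$ depends only on $(\Pi_j,\beta)$.

Let $U_j$ be the sum of $z_t\zeta_t$ over block $j$, and put $u_j=\mathbb E[U_j\mid\Pi_j,\beta]$. Noise after position $m$ has conditional mean zero, so $\mathbb E[U\mid\Pi,\beta]=\sum_{j\le J}u_j$. For $i<j$, conditional independence gives
$$\mathbb E[\mathbf 1_{j\le J}\langle u_i,u_j\rangle]=\mathbb E[\mathbf 1_{j\le J}\langle U_i,U_j\rangle]=0,$$
since $J$ depends only on the lengths. Therefore
$$\mathcal I=\sum_j\mathbb E\big[\mathbf 1_{t_j<m}\|u_j\|^2\big].\tag{4}$$

**Step 4: hiding a block in a pool.** Fix $j$ and condition on a value of $t_j$ below $m$. This does not change the joint law of $\beta$ and block $j$. A nonnegative integer variable with mean $b$ has entropy at most $1+\ln(1+b)\le2s$. Thus $H(\Pi_j)\le4\ell s$.

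A *pool* is a random finite list of points, partitioned into cells, drawn independently of $\beta$ and the other blocks. Its points receive responses by (2), with fresh noise. Each cell $\gamma$ receives an independent $g_\gamma\sim N(0,1)$ and is *kept* if $g_\gamma>\sqrt{|\gamma|}$. The pool is *valid* if the kept points, in order, have the law of the points of a block.

Generate block $j$ from a valid pool. Write $\mathcal D$ for the pool together with all its responses, but without the $g_\gamma$. Put
$$\bar\zeta=\mathbb E[\zeta\mid\mathcal D],\qquad\mathcal E=\mathbb E\sum_\gamma\Big\|\sum_{t\in\gamma}z_t\bar\zeta_t\Big\|^2 .$$
We claim that
$$\mathbb E\|u_j\|^2\le16D\ell s+2\mathcal E.\tag{5}$$

Let $\kappa_\gamma\ge\sqrt{|\gamma|}$ be the mean of a standard Gaussian conditioned to exceed $\sqrt{|\gamma|}$. Define, summing over all cells,
$$\tilde U=\sum_\gamma\frac{g_\gamma}{\kappa_\gamma}\sum_{t\in\gamma}z_t\zeta_t .$$
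Condition on $\beta$, the other blocks, the points and cells of the pool, the set of kept cells, and the kept responses. These determine $\Pi_j$. In a kept cell, the noise is determined and $g_\gamma/\kappa_\gamma$ has mean 1. In any other cell, the noise is centered and independent of $g_\gamma$. The conditional mean of $\tilde U$ is therefore $U_j$, and so
$$u_j=\mathbb E[\tilde U\mid\Pi_j,\beta].$$

Write $\tilde U=Y^0+Y$, where $Y^0$ uses $\bar\zeta$ in place of $\zeta$ and $Y$ uses $\zeta-\bar\zeta$. Given $\mathcal D$, the $g_\gamma$ are independent standard Gaussians. Since $\kappa_\gamma\ge1$, we get $\mathbb E\|Y^0\|^2\le\mathcal E$.

To bound $Y$, condition on $\mathcal D$. Then $\beta$ is a nondegenerate Gaussian, hence an invertible affine function of a standard Gaussian $g'$ independent of $g$. By (2), $\zeta-\bar\zeta=Zg'$ for a matrix $Z$ with $ZZ^\top=\operatorname{Cov}(\zeta\mid\mathcal D)\preceq I$. Thus
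$$Y_i=g^\top G_iZg',\qquad(G_i)_{\gamma t}=\mathbf 1\{t\in\gamma\}\,z_{t,i}/\kappa_\gamma .$$
Both $\sum_iG_iG_i^\top$ and $\sum_iG_i^\top G_i$ are block diagonal by cells. In each, the block of cell $\gamma$ has trace $\sum_{t\in\gamma}\|z_t\|^2/\kappa_\gamma^2\le D$. So the matrices $G_iZ$ satisfy the norm conditions of Lemma 5.4.

It remains to check conditional independence. The event $\Pi_j=\pi_j$ is the intersection of two events:

- Block $j$ lies in $E(\pi_j)$. Given $\mathcal D$, this depends only on $g$.
- The other blocks, at the positions dictated by $\pi_j$, carry the initial state to the first entering state and each leaving state to the next entering state. This depends only on those blocks.

Given $\mathcal D$, the vector $g$ is independent of $\beta$ and the other blocks jointly. Hence $g$ and $g'$ are independent given $(\mathcal D,\Pi_j)$. Lemma 5.4 yields
$$\mathbb E\big\|\mathbb E[Y\mid\mathcal D,\Pi_j,\beta]\big\|^2\le2D\,H(\Pi_j\mid\mathcal D)\le8D\ell s.$$
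Jensen's inequality now gives (5).

**Step 5: three valid pools.** Assume $\ell s\le d$, so that $\rho\ge1$. Let $P_i=\Pr(N(0,1)>\sqrt i)$. If $i$ independent standard Gaussians all exceed 1, their normalized sum exceeds $\sqrt i$. Hence $P_i\ge P_1^i\ge7^{-i}$.

*Case (b).* Multiplying responses by the sign $\psi$, we may assume $\psi=1$. Take $b=d/100=K/100$.

Independently for each stratum, create one cell of $i\ge1$ independent points with probability $\Pr(\mathrm{Poisson}(1/100)=i)/P_i$, and otherwise create no cell. These probabilities sum to at most $e^{0.07}-1<1$. Shuffle all points uniformly. The kept counts are independent $\mathrm{Poisson}(1/100)$ variables, so the pool is valid.

In a cell of size $i$, the conditional mean of $\sum_{t\in\gamma}\zeta_t$ given $\mathcal D$ depends only on the cell's average response. That average has variance $\tau^2+\sigma^2/i$, and its covariance with the noise sum is $\sigma$. The conditional mean therefore has variance at most $\sigma^2/\tau^2$. Since $z_t$ is constant on each cell,
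$$\mathcal E\le KD\sigma^2/\tau^2=1600\,bDW/B .$$

*Cases (a) and (c).* Use a $\mathrm{Poisson}(b/P_1)$ number of independent points, each in its own cell. Poisson thinning shows that this pool is valid.

Given the points, let $\Gamma$ be the covariance of the responses. Then $\bar\zeta=\sigma\Gamma^{-1}y$, so
$$\mathbb E[\bar\zeta_t^2\mid\text{points}]=\sigma^2(\Gamma^{-1})_{tt}=\frac{\sigma^2}{\operatorname{Var}(y_t\mid y_{-t})}\le\frac{\sigma^2}{\sigma^2+\tau^2\operatorname{dist}(\psi(x_t),V_t)^2}.$$
Here $V_t$ is the span of the features of the other pool points in the same stratum. The inequality holds because the component of $\beta_{k_t}$ orthogonal to $V_t$ is independent of the other responses.

The last expression is always at most 1. It is at most $64W/B$ when the squared distance is at least $r/4$. The Mecke formula for Poisson processes gives
$$\mathcal E\le7bD\,(64W/B+\varepsilon),$$
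where $\varepsilon=\Pr(\operatorname{dist}(\psi(x),V)^2<r/4)$. In this probability, $x$ is a fresh point, and $V$ is spanned by the features of an independent Poisson number of points from its stratum, with mean at most $7b/K$.

In case (a), take $b=\sqrt{\ell sd}$. Isotropy gives $\mathbb E\|\operatorname{proj}_V\psi\|^2=\mathbb E\dim V\le7b/K$. Since $\|\psi\|^2=r$, Markov's inequality gives $\varepsilon\le10b/d=10/\rho$.

In case (c), take $b=d/100$. The Poisson mean is at most $0.07n$, so $\dim V\le n/8$ except with probability $e^{-\Omega(n)}$. Fix such a $V$. Let $V'=V+\operatorname{span}(\mathbf 1)$ and $\xi=\mathbf 1_S-\frac kn\mathbf 1$. On the stratum,
$$\|\xi\|^2\ge\frac{3n}{16},\qquad\operatorname{dist}(\psi(S),V)^2\ge2\big(\|\xi\|^2-\|\operatorname{proj}_{V'}\xi\|^2\big).$$
It therefore suffices to bound the probability that $\|\operatorname{proj}_{V'}\xi\|^2>n/16$.

First let $S$ contain each player independently with probability $k/n$. For an independent standard Gaussian vector $g$, Hoeffding's lemma gives
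$$\mathbb Ee^{\|\operatorname{proj}_{V'}\xi\|^2}=\mathbb Ee^{\sqrt2\langle\operatorname{proj}_{V'}g,\,\xi\rangle}\le\mathbb Ee^{\|\operatorname{proj}_{V'}g\|^2/4}=2^{\dim V'/2}.$$
The event $|S|=k$ has probability at least $1/(n+1)$. On the stratum, the probability in question is thus at most $\sqrt2\,(n+1)(2/e)^{n/16}$. So $\varepsilon\le Ce^{-cn}\le CW/B$, provided the constant in hypothesis (c) is small enough.

**Step 6: conclusion for noisy responses.** In every case $\ell s\le100b/\rho$. By Step 5, inequality (5) becomes
$$\mathbb E\|u_j\|^2\le CbD\,(1/\rho+W/B).$$
Together with (4) and $\mathbb EJ\le2m/b$, this gives
$$\mathcal I\le CmD\Big(\frac1{1+\rho}+\frac WB\Big).$$
If $\ell s>d$, then $\rho<1$, and the same bound follows from $\mathcal I\le\mathbb E\|U\|^2\le mD$. Substituting in (3) and using $d\le m$, we obtain
$$\mathcal R_0\ge c\,\alpha^4\frac Dm\min\{B,\ W(1+\rho)\}.\tag{6}$$

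**Step 7: deterministic responses.** Suppose each chosen stratum is uniform on at least $N$ points. Let $\mathcal R$ be the estimator's worst error over deterministic responses in $\mathcal G(B,W)$. Project its output onto the ball of radius $\sqrt{DB}$, which does not increase $\mathcal R$.

Give each point $x$ of the chosen strata its own independent standard Gaussian $\zeta_x$. Define the deterministic response $f(x)=\langle\psi(x),\beta_k\rangle+\sigma\zeta_x$ there, and zero elsewhere. Couple its stream with (2) so that the two agree unless a point repeats. A repeat has probability at most $m^2/N$.

The coefficients of $f$ are $\beta_k+\eta_k$, where $\eta_k=\sigma\mathbb E_k[\zeta_x\psi(x)]$. The $\eta_k$ are independent and centered, with covariance at most $\sigma^2I/N$. If $\|\beta\|\le2R$, then $f\in\mathcal G(B,W)$ unless
$$\sum_kw_k\|\eta_k\|^2>B/4\qquad\text{or}\qquad\sum_kw_k\mathbb E_k\zeta_x^2>2,$$
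with sums over the chosen strata. By the inequalities of Markov and Chebyshev, these events have probability at most $2r/N$ and $2/N$. Since $r\le m$, the three exceptional events have total probability at most $5m^2/N$.

The target of $f$ differs from $A\beta$ by at most $DW/N$ in mean square. Also $\|\hat\theta-A\beta\|^2\le4DB$ whenever $\|\beta\|\le2R$. Hence
$$\mathcal R_0\le2\mathcal R+\frac{2DW}N+\frac{20DBm^2}N.$$
If $N\ge C\alpha^{-4}m^3B/W$ with $C$ large enough, the last two terms total at most half the right side of (6). This proves the theorem. ∎

### D Proofs of Corollaries 5.2 and 5.3

In Problem I, $D=1$ and $w_k=p_k$. In Problem II,
$$a_k^2=\frac{n^2p_k^2}k+\frac{n^2p_{k+1}^2}{n-k}.$$
The bounds on $p_k$ in Section 3.1 give $\sum_ka_k=\Theta(\sqrt n)$, and $a_k=\Omega(n^{-1/2})$ for $k\in[n/4,3n/4]$. In both problems, therefore, $D=\Theta(r)$ and $w_k=\Omega(1/n)$ on this range.

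Take $K=\lfloor n/7\rfloor$. For large $n$ the range contains at least $3K$ indices. Fewer than $K$ of them have $w_k>1/K$, and fewer than $K$ have $q_k>1/K$. So $K$ of them satisfy the hypothesis of Theorem 5.1 with $\alpha=\Omega(1)$.

Each of these strata has at least $2^{n/4}$ points. This exceeds $C\alpha^{-4}m^3B/W$ when $m,B/W\le e^{cn}$, with $c$ small and $n$ large. Parts (b) and (c) of the theorem give Corollary 5.2(i).

For (ii), take $L=\Theta(s/(r\Lambda))$, so that $T\le1+O(nr\Lambda/(\ell s))$. Use whichever of Algorithm 1 and the unstratified estimator has the smaller guarantee.

For Corollary 5.3, apply Theorem 5.1(a) with $K=\alpha=1$ to the single stratum of $2^n$ points. The upper bound is Theorem 4.1 with $L=T=1$. ∎
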